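# Supplier-Led Double Auctions on General Networks and the Shannon Switching Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naveen and Sundaresan showed that a scalar-bid double auction for bandwidth breaks down when strategic agents bid simultaneously, and that trade on a single link or on parallel links can be restored by letting the link-suppliers bid first. We ask on which networks this remedy works. For undirected networks of separately owned, uncapacitated links, the answer is given by Shannon's switching game, in which the players Short and Cut alternately secure and delete links.

Call an equilibrium *lean* if every positive supplier bid attracts traffic. For any number of users with concave pay-offs, and any strictly convex increasing costs, a user is served in a lean equilibrium only if Short, moving first, can connect that user's terminals. If the user's demand is inelastic, Short must win even when moving second. For a single user with a smooth pay-off whose demand elasticity does not increase with the rate, we prove the converse for almost every scaling of the costs, in a class that contains the quadratic and exponential costs. For a single linear user and quadratic costs, we also give a globally convergent best-response iteration and a sharp lower bound on the efficiency of its limit. With identical links, this efficiency is at least 7/16 on a triangular torus, but is zero between non-adjacent nodes of a planar square grid.

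**Index Terms:** Double auction, Stackelberg equilibrium, random spanning trees, Shannon switching game, efficiency loss.

## I. Introduction

A network slice is an end-to-end resource, and the links that carry it may have different owners. Owners on alternative routes compete with each other, while owners on the same route depend on each other. A trading mechanism has to cope with both relations.

Iosifidis et al. [2], building on Kelly [3], proposed a double auction in which users and link-suppliers submit scalar bids to a network-manager. Naveen and Sundaresan [1] proved that it yields no trade when price-anticipating agents bid simultaneously. They then introduced the mechanism PAM-S, in which the suppliers bid first. On a single link or on parallel links, with linear pay-offs and quadratic costs, PAM-S has efficiency 3/4. A footnote in their supplementary material suggests that general networks present nothing new.

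We find that the break-down returns on general networks, including many in which no supplier is a monopolist, and we determine where it does.

### A. Related Work

A supplier's bid in PAM-S is the slope of a linear supply function. The closest earlier work is on markup games with such bids. Correa, Figueroa, Lederman and Stier-Moses [4] characterize the existence of equilibrium among parallel producers. Correa, Lederman and Stier-Moses [5] treat series-parallel networks with linear marginal costs, where existence under fixed demand is governed by 3-edge-connectivity. The idea that a producer's markup is set by the resistance of the rest of the market comes from this line of work.

Our results hold on arbitrary graphs, where a series-parallel decomposition is unavailable and edge-connectivity is no longer the criterion. For example, the market can collapse on the 3-edge-connected cube. Other models of pricing by complementary suppliers are studied in [6]–[8].

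Our tools are classical: Kirchhoff's formulas [9], the tree-packing theorem of Tutte and Nash-Williams [10], [11], and Lehman's solution of the switching game [12] (see [13] for a survey). We also use maximum-entropy spanning trees as in [14], and a convergence argument of Yates [15].

### B. Our Contributions

1. We express a supplier's marginal revenue through the probability that its link lies in a random spanning tree. In equilibrium, this probability is below 1/2 on every link that carries traffic (Section III).

2. For general pay-offs and costs, we deduce that a user is served in a lean equilibrium only if Short wins the switching game between its terminals (Section IV). An example shows that leanness cannot be dropped.

3. For one user, under conditions (A1) and (A2) of Section V and for almost every scaling of the costs, we prove the converse. The three outcomes of the game then give three kinds of market.

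   | Winner of the switching game | Lean equilibrium with trade |
   |---|---|
   | Cut, whoever starts | does not exist |
   | The player who starts | exists if and only if demand is elastic at small rates |
   | Short, whoever starts | exists |

4. For one linear user and quadratic costs, we show that a best-response iteration converges from all positive initial bids, and that its limit obeys the same criterion for every cost vector. We bound the efficiency of this limit, recovering the value 3/4 of [1] on parallel links (Section VI).

### C. Paper Outline

Section II describes the model. Sections III to VI present the results in the order above, and Section VII concludes. The proofs are in the appendices.

## II. System Model

The network is a finite connected undirected graph $G$, with parallel links allowed and no loops. Each link $\ell$ has its own supplier. Its cost $V_\ell$ is strictly convex, strictly increasing and continuously differentiable, with $V_\ell(0)=0$. We write $v_\ell=V_\ell'$. As in the Stackelberg analysis of [1], capacities are infinite.

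User $m$ sends traffic between distinct terminals $s_m$ and $t_m$, and may split it over any paths. Its pay-off $U_m$ is concave, strictly increasing and continuously differentiable on $(0,\infty)$, with $U_m(0)=U_m(0+)\ge-\infty$. The user is *inelastic* if $xU_m'(x)$ is non-increasing, as for $U_m(x)=\log x$.

> **PAM-S ON A GENERAL NETWORK**
>
> 1. The suppliers simultaneously announce bids $\beta_{m\ell}\ge0$, one for each user.
> 2. Having seen these bids, the users announce payments $p_{m\ell}\ge0$.
> 3. Supplier $\ell$ receives $p_{m\ell}$ and provides user $m$ with bandwidth $y_{m\ell}=\sqrt{p_{m\ell}\beta_{m\ell}}$.

The rate $x_m$ is the value of a maximum $s_m$–$t_m$ flow under the bandwidths $y_{m\ell}$. The pay-offs of user $m$ and supplier $\ell$ are

$$
Q_m=U_m(x_m)-\sum_\ell p_{m\ell},\qquad 
S_\ell=\sum_m p_{m\ell}-V_\ell\Big(\sum_m y_{m\ell}\Big). \tag{1}
$$

When $G$ has two nodes, this is the multi-link game of [1]. If the links with $\beta_{m\ell}>0$ do not connect the terminals, user $m$ pays nothing. This is its unique best response when $U_m(0)$ is finite, and a convention otherwise.

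**Definition 1.** The suppliers' bids form a *Stackelberg equilibrium* if no supplier gains by changing its own bids, given that the users respond optimally to whatever is announced. A bid is *idle* if $\beta_{m\ell}>0$ and $y_{m\ell}=0$. An equilibrium is *lean* if it has no idle bid.

Leanness is a tie-breaking condition. An idle bid earns the same as a zero bid, and any fee on positive bids would make it strictly worse.

## III. Bids as Conductances

Fix a user and drop the index $m$. Suppose that the links with positive bids connect $s$ and $t$, and let $H$ be the component of these links that contains the terminals. Give link $\ell$ of $H$ the conductance $\beta_\ell$, or equivalently the resistance $r_\ell=1/\beta_\ell$. Let $R$ be the effective resistance between $s$ and $t$.

**Lemma 1.** *The user has a unique best response. Its rate is the positive solution of*

$$
U'(x)=2Rx. \tag{2}
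$$

*The bandwidth $y_\ell$ is the magnitude of the current on $\ell$ when a current $x$ is sent from $s$ to $t$, and $p_\ell=r_\ell y_\ell^2$.*

*Proof:* See Appendix A.

Thus each supplier is paid the power dissipated in its link, and its unit price $\mu_\ell=r_\ell y_\ell$ is the voltage across the link.

A *separating forest* of $H$ is a spanning forest with two components, one containing $s$ and the other $t$. The weight of a tree or forest is the product of its conductances. Let $T$ and $F$ be the total weights of the spanning trees and of the separating forests. For $\gamma\in[0,1]$, define

$$
\tau_\ell^0=\frac{\partial\log T}{\partial\log\beta_\ell},\qquad
\tau_\ell^1=\frac{\partial\log F}{\partial\log\beta_\ell},\qquad
\tau_\ell^\gamma=(1-\gamma)\tau_\ell^0+\gamma\tau_\ell^1. \tag{3}
$$

So $\tau_\ell^0$ and $\tau_\ell^1$ are the probabilities that $\ell$ lies in a spanning tree and in a separating forest, each drawn in proportion to its weight. Both are non-decreasing in $\beta_\ell$.

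We need three standard facts [9]. First,

$$
R=F/T,\qquad y_\ell=x\,\beta_\ell\,|N_\ell|/T. \tag{4}
$$

Here $\beta_\ell N_\ell$ is the sum of the weights of the spanning trees whose $s$–$t$ path uses $\ell$, signed by the direction of use. In particular, $N_\ell$ does not involve $\beta_\ell$.

Second, $\partial R/\partial r_\ell=(y_\ell/x)^2$, so that

$$
\tau_\ell^0-\tau_\ell^1=-\frac{\partial\log R}{\partial\log\beta_\ell}=\frac{r_\ell y_\ell^2}{Rx^2}\ge0. \tag{5}
$$

Hence $\tau_\ell^\gamma$ is non-increasing in $\gamma$.

Third, let $e$ denote an auxiliary link joining $s$ and $t$, with resistance $r_0\ge0$. Let $\rho_\ell$ be the effective resistance between the ends of $\ell$ in $H+e-\ell$. A weighted random spanning tree of $H+e$ contains $e$ with probability $R/(R+r_0)$. Kirchhoff's formula for the probability that it contains $\ell$ therefore reads

$$
\tau_\ell^\gamma=\frac{\rho_\ell}{r_\ell+\rho_\ell},\qquad\text{where }\gamma=\frac{R}{R+r_0}. \tag{6}
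$$

The first ratio is read as 1 if $\rho_\ell=\infty$.

When $U$ is twice differentiable, write $\alpha(x)=-xU''(x)/U'(x)$. This is the reciprocal of the elasticity of demand.

**Lemma 2.** *Suppose that $y_\ell>0$, and let $Y_\ell$ be the total bandwidth that link $\ell$ provides to all users.*

*(a) If $U$ is twice continuously differentiable, put $\tau=\tau_\ell^\gamma$ with $\gamma=1/(1+\alpha(x))$. The derivatives of $\log y_\ell$ and $\log\mu_\ell$ with respect to $\log\beta_\ell$ are $1-\tau$ and $-\tau$, and*

$$
\frac{\partial S_\ell}{\partial\log\beta_\ell}=y_\ell\big[\mu_\ell(1-2\tau)-v_\ell(Y_\ell)(1-\tau)\big]. \tag{7}
$$

*(b) For any $U$ as in Section II, a Stackelberg equilibrium has $\tau_\ell^1<1/2$. If the user is inelastic, it has $\tau_\ell^{1/2}<1/2$.*

*Proof:* See Appendix A.

For a linear user and zero cost, (7) vanishes at $r_\ell=\rho_\ell$, which is the impedance-matching rule for maximum power transfer. On parallel links the only separating forest is empty, so $\tau_\ell^1=0$. This is why the restriction $\tau_\ell^1<1/2$ is not visible in [1].

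## IV. Market Collapse

In the *switching game* on $(G,s,t)$, Short and Cut alternately choose an unplayed link. Short secures the links she chooses, and Cut deletes those he chooses. Short wins if the secured links connect $s$ and $t$, and otherwise Cut wins. We use two known theorems.

**Lehman's theorem [12].** *Short wins moving second if and only if $G$ contains two link-disjoint trees on a common node set that includes $s$ and $t$. She wins moving first if and only if $G+e$ contains two such trees.*

**Tree-packing theorem [10], [11].** *A multigraph has $J$ link-disjoint spanning trees if and only if, for every $k$, every partition of its nodes into $k$ parts is crossed by at least $J(k-1)$ links.*

If every link has probability below 1/2 of lying in a random tree, then each partition is crossed by more than twice as many links as a tree needs. This observation connects Lemma 2 to the game.

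**Lemma 3.** *Let $H$ be a connected network containing $s$ and $t$, with positive conductances. Let $Z$ be a set of links, and suppose that $\tau_\ell^\gamma<1/2$ for every link $\ell\notin Z$. Then Short wins on $H$ moving first, when the links of $Z$ are secured in advance. If $\gamma\le1/2$, she also wins this game moving second.*

*Proof:* See Appendix B.

**Theorem 1.** *Consider a Stackelberg equilibrium in which $x_m>0$. On the network of links with $\beta_{m\ell}>0$, with the links whose bid to $m$ is idle secured in advance, Short can connect $s_m$ and $t_m$ moving first. If user $m$ is inelastic, she can do so moving second.*

*In particular, user $m$ is served in a lean equilibrium only if Short wins on $(G,s_m,t_m)$ moving first, and an inelastic user only if she wins moving second.*

*Proof:* Combine Lemma 2(b) with Lemma 3, taking $Z$ to be the idle links of $H$.

**Corollary 1.**

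*(a) If $G$ is simple, planar and triangle-free, then every user with non-adjacent terminals gets zero rate in every lean equilibrium.*

*(b) If $G$ consists of internally disjoint $s_m$–$t_m$ routes, each with at least two links, then user $m$ gets zero rate in every Stackelberg equilibrium, lean or not.*

*Proof:* See Appendix B.

Part (a) covers square grids and honeycombs of every size, as well as the cube. Part (b) covers an offloading market in which every access point has its own, separately owned, backhaul link. That market collapses however many access points compete.

*Remark:* Idle bids can sustain trade where Cut wins. Take two disjoint three-link routes, and join their corresponding interior nodes by two rungs. No set of $k$ nodes that includes the terminals spans $2k-3$ links, so Cut wins by Lehman's theorem.

Now let $U(x)=cx$, let the route links bid 1, and let the rungs bid $b$. The rungs are idle whatever their bids. On every route link, $\rho_\ell$ (with $r_0=0$) tends to $1/2$ as $b\to\infty$. For large $b$, give these links the costs $V_\ell(y)=\frac12(1-\rho_\ell)y^2$. By Theorem 3(a) below, the bids form an equilibrium with trade. It rests on two suppliers who earn nothing.

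## V. Existence of Equilibria with Trade

For the converse we consider one user and impose the following conditions.

**(A1)** $U$ is three times continuously differentiable on $(0,\infty)$, and $\alpha(x)$ is non-decreasing.

**(A2)** $v_\ell(y)=2a_\ell\,y\,h_\ell(y)$, where $a_\ell>0$ and $h_\ell:[0,\infty)\to[1,\infty)$ is locally Lipschitz.

Condition (A1) holds for linear and $\alpha$-fair pay-offs, for $\log x$, and for $\log(1+x^q)$ with $0<q\le1$. Condition (A2) holds for quadratic costs and for the exponential costs $e^{by}-by-1$ of [1]. It excludes pure powers other than the square. We fix the $h_\ell$ and regard $\mathbf a=(a_\ell)$ as a vector of scale parameters.

The first step turns a win for Short into a bid vector.

**Lemma 4.** *Let $\gamma\in(0,1]$. Suppose that Short wins moving second, or that she wins moving first and $\gamma>1/2$. Then $G$ has a connected induced subgraph $H$ containing $s$ and $t$ such that:*

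*(i) every link of $H$ lies on a simple $s$–$t$ path in $H$;*

*(ii) for some positive conductances on $H$, every link has $\tau_\ell^\gamma<1/2$.*

*Proof:* See Appendix C.

**Theorem 2.** *Consider a single user under (A1) and (A2), and the condition*

**(S)** *Short wins on $(G,s,t)$ moving second, or she wins moving first and $\alpha(0+)<1$.*

*(a) If (S) fails, every lean equilibrium has $x=0$.*

*(b) If (S) holds, a Stackelberg equilibrium with $x>0$ exists for every $\mathbf a$. For all $\mathbf a$ outside a set of Lebesgue measure zero, a lean one exists.*

*Proof:* See Appendix D.

For example, two disjoint two-link routes support no trade. Joining their midpoints gives the Wheatstone bridge, on which the starting player wins. An $\alpha$-fair user is then served in some lean equilibrium, for almost every $\mathbf a$, exactly when $\alpha<1$. On a 4-edge-connected network, (S) always holds, by the tree-packing theorem.

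*Remark:* Part (b) remains true when further users are present, provided that none of them has adjacent terminals. All suppliers bid zero to those users, and no supplier can serve them by deviating alone.

## VI. Linear Pay-off and Quadratic Costs

Let there be one user, with $U(x)=cx$, and let $V_\ell(y)=a_\ell y^2$. For bids $\boldsymbol\beta\ge\mathbf0$, let $\rho_\ell(\boldsymbol\beta)\in[0,\infty]$ be the effective resistance between the ends of $\ell$ after $\ell$ is removed and $s$ and $t$ are identified. Define

$$
\Psi_\ell(\boldsymbol\beta)=\frac{1}{\rho_\ell(\boldsymbol\beta)+2a_\ell}. \tag{8}
$$

### A. The Limit of Best Responses

**Theorem 3.** *For one linear user and quadratic costs:*

*(a) $\Psi_\ell(\boldsymbol\beta)$ is a best response of supplier $\ell$. It is the only one if a positive bid by $\ell$ attracts traffic.*

*(b) From every strictly positive bid vector, the iterates of $\Psi$ converge to the same Stackelberg equilibrium $\boldsymbol\beta^*$. Every lean equilibrium satisfies $\boldsymbol\beta\le\boldsymbol\beta^*$.*

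*(c) For every $\mathbf a$, the rate at $\boldsymbol\beta^*$ is positive if and only if Short wins moving first.*

*Proof:* See Appendix E.

### B. Bound on Efficiency

Let $\mathcal E$ be the ratio of the sum-utility $U(x)-\sum_\ell V_\ell(y_\ell)$ at $\boldsymbol\beta^*$ to its maximum over all flows. Let $\bar\tau=\max_\ell\tau_\ell^1$, computed on $G$ with conductances $1/a_\ell$.

**Theorem 4.** *For one linear user and quadratic costs, $\mathcal E\le3/4$. If $\bar\tau<1/2$, then*

$$
\mathcal E\ \ge\ 1-\frac{1}{4(1-\bar\tau)^2}, \tag{9}
$$

*with equality when all the $\tau_\ell^1$ equal $\bar\tau$.*

*Proof:* See Appendix F.

Parallel links have $\bar\tau=0$, which gives the value 3/4 of [1]. A chain of $j$ hops, each with $k\ge2$ identical parallel links, attains (9) with $\bar\tau=(j-1)/(jk)$.

On a 6-regular edge-transitive network with $n$ nodes and identical costs, $\tau_\ell^1\le\tau_\ell^0=(n-1)/(3n)<1/3$. Hence $\mathcal E\ge7/16$ for any terminals. This applies to the $k\times k$ triangular torus. In contrast, Theorem 3(c) and the proof of Corollary 1(a) give $\mathcal E=0$ between non-adjacent nodes of a planar square grid.

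### Discussion on Practical Implementation

The winner of the switching game depends only on the topology and can be found in polynomial time [13]. The network-manager can therefore run this test before collecting any bids. To carry out the iteration (8), it computes $\rho_\ell$ from the current bids and sends that number to supplier $\ell$. The supplier needs only its own coefficient $a_\ell$ to reply.

## VII. Conclusion

Letting the suppliers lead does not by itself keep a network market open. Lean equilibria serve a user only where Short wins the switching game, and for a single user under (A1) and (A2) the criterion (S) is exact for almost all cost scalings.

We have not characterized when several users who share links can all be served at once, nor the costs for which idle bids sustain trade where Cut wins. It would also be useful to know whether another surrogate cost, or an ordering of the suppliers, gives good efficiency on networks such as the square grid.

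## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Carrying a flow $f$ requires $p_\ell\ge r_\ell f_\ell^2$ on every link. By Thomson's principle, the least total payment for a rate $x$ is $Rx^2$, and only the electrical flow attains it. The function $U(x)-Rx^2$ is strictly concave. Since $U'$ is positive and non-increasing, its maximizer is positive and solves (2). ∎

*Lemma 2(a).* Differentiating (2) gives $d\log x=-\gamma\,d\log R$. By (4) and (5),

$$
\frac{\partial\log y_\ell}{\partial\log\beta_\ell}=\gamma(\tau_\ell^0-\tau_\ell^1)+1-\tau_\ell^0=1-\tau_\ell^\gamma .
$$

Since $\mu_\ell=y_\ell/\beta_\ell$ and $p_\ell=\mu_\ell y_\ell$, their logarithmic derivatives are $-\tau$ and $1-2\tau$. The other users' responses do not depend on this bid, so (7) follows from (1).

*Lemma 2(b).* Lower the bid to $\beta_\ell\exp(-\varepsilon)$, and let $R_\varepsilon$ and $x_\varepsilon$ be the new resistance and rate. By (5), $R_\varepsilon>R$. By (2), $x_\varepsilon<x$ and $R_\varepsilon x_\varepsilon\ge Rx$. Hence

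$$
x_\varepsilon=x\,(R/R_\varepsilon)^{\gamma_\varepsilon}\quad\text{for some }\gamma_\varepsilon\in[0,1].
$$

For an inelastic user, (2) also gives $R_\varepsilon x_\varepsilon^2\ge Rx^2$, so $\gamma_\varepsilon\le1/2$.

Take a sequence $\varepsilon\downarrow0$ along which $\gamma_\varepsilon$ has a limit $\gamma$, and put $\tau=\tau_\ell^\gamma$. By the computation in (a), the change in $S_\ell$ divided by $\varepsilon$ tends to the negative of the right side of (7). In equilibrium, therefore,

$$
\mu_\ell(1-2\tau)\ge v_\ell(Y_\ell)(1-\tau).
$$

Both $\mu_\ell$ and $v_\ell(Y_\ell)$ are positive. This excludes $\tau=1$. The right side is then positive, so $\tau<1/2$. Both claims follow because $\tau_\ell^\gamma$ is non-increasing in $\gamma$. ∎

## Appendix B: Proofs of Lemma 3 and Corollary 1

*Lemma 3.* Securing $Z$ in advance amounts to playing on the contracted graph $H/Z$. If the contraction merges $s$ and $t$, Short has already won. Otherwise, take a partition of the nodes of $H/Z$ into $k\ge2$ parts, and view it as a partition of the nodes of $H$. It is crossed by $d\ge1$ links, none of them in $Z$. Let $\sigma=1$ if it separates $s$ from $t$, and $\sigma=0$ otherwise.

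A spanning tree of $H$ has at least $k-1$ crossing links. A separating forest has at least $k-1-\sigma$, since adding $e$ makes it a spanning tree. Taking expectations,

$$
\frac d2>\sum_{\ell\text{ crossing}}\tau_\ell^\gamma\ \ge\ k-1-\gamma\sigma .
$$

As $d$ is an integer, $d+\sigma\ge2(k-1)$. If $\gamma\le1/2$, then also $d\ge2(k-1)$. By the tree-packing theorem, $H/Z+e$ has two link-disjoint spanning trees, and so does $H/Z$ when $\gamma\le1/2$. Lehman's theorem completes the proof. ∎

*Corollary 1.* (a) Two link-disjoint trees of $G+e$ on the same $k$ nodes use at least $2k-3$ links of $G$. For $k=2$, this makes the terminals adjacent. For $k\ge3$, it contradicts Euler's bound of $2k-4$ links for simple triangle-free planar graphs. So Short loses moving first, and Theorem 1 applies.

(b) Suppose that $x_m>0$. A route containing a zero bid is broken in the network of Theorem 1. Every other route carries current, so none of its links is idle. Cut pairs two links on each such route, and deletes one as soon as Short secures the other. This wins moving second, contrary to Theorem 1. ∎

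## Appendix C: Proof of Lemma 4

Let $G^*=G$ if Short wins moving second, and $G^*=G+e$ otherwise. By Lehman's theorem, $G^*$ has two link-disjoint trees on a common node set $W\supseteq\{s,t\}$. Choose $W$ minimal under inclusion, and let $H$ be the subgraph of $G$ induced by $W$. It is connected because one of the trees avoids $e$.

*Step 1: Property (i).* A spanning tree of a connected graph restricts to a spanning tree of each block. Apply this to the two trees and the block of $H+e$ that contains $e$. By minimality, that block contains all of $W$, so $H+e$ is a single block. Every link of $H$ therefore lies on a cycle with $e$, which is (i).

*Step 2: A strict partition inequality.* Take a partition of $W$ into $k\ge2$ parts. Let $d$ count the crossing links of $H$, and define $\sigma$ as in Appendix B. We claim that

$$
d/2+\gamma\sigma>k-1. \tag{10}
$$

Suppose that $\sigma=1$. If $G^*=G$, then $d\ge2(k-1)$ and $\gamma>0$. Otherwise $d\ge2(k-1)-1$ and $\gamma>1/2$. Both cases give (10).

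Suppose that $\sigma=0$. Then $d\ge2(k-1)$. If equality held, each tree would have exactly $k-1$ crossing links, and would thus restrict to a spanning tree of every part. The part containing $s$ and $t$ would contradict the minimality of $W$. So (10) holds here too.

*Step 3: A random tree.* Replace each link of $H$ by $J-1$ parallel copies, and $e$ by $\lceil2J\gamma\rceil-1$ copies. By (10), for large $J$ every partition into $k$ parts is crossed by at least $2J(k-1)$ copies. There are therefore $2J$ disjoint spanning trees.

Choosing one uniformly gives a random spanning tree of $H+e$ that contains each link of $H$ with probability below 1/2, and $e$ with probability below $\gamma$. Mix this distribution with a small amount of the uniform distribution on all spanning trees. The strict inequalities persist, and the distribution now has full support.

*Step 4: Product form.* Among the distributions with these same link probabilities, take the one of maximum entropy. It has full support, because a feasible distribution of full support exists and $-z\log z$ has infinite slope at zero. The Lagrange conditions then make the probability of a tree proportional to a product of positive link weights.

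Use these weights as conductances, and let $\gamma'<\gamma$ be the probability of $e$. Conditioning on whether $e$ is present shows that link $\ell$ has probability $\tau_\ell^{\gamma'}$. Hence $\tau_\ell^\gamma\le\tau_\ell^{\gamma'}<1/2$. ∎

## Appendix D: Proof of Theorem 2

If $\alpha(0+)\ge1$, then $\alpha\ge1$ everywhere and the user is inelastic. Part (a) thus follows from Theorem 1.

For (b), choose $\bar\alpha>\alpha(0+)$, taking $\bar\alpha<1$ if Short wins only when moving first. Apply Lemma 4 with $\gamma=1/(1+\bar\alpha)$. It gives a subgraph $H$ and resistances $\hat{\mathbf r}$, with effective resistance $\hat R$, none of which depend on $\mathbf a$.

Suppliers outside $H$ bid zero. Since $H$ is induced, each of their links has an end outside $H$, so none of them can attract traffic by deviating alone.

*Step 1: A map on resistances.* For positive resistances $\mathbf r$ on $H$ and $r_0\ge0$, let $\rho_\ell(\mathbf r,r_0)$ be as in (6). It is finite by Lemma 4(i). It is non-decreasing, homogeneous of degree one, and rational with a non-vanishing denominator.

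Let $x$ and $y_\ell$ be the user's response to $\mathbf r$. Define

$$
r_0(\mathbf r)=\alpha(x)R=-\tfrac12U''(x),\qquad
\Gamma_\ell(\mathbf r)=\rho_\ell\big(\mathbf r,r_0(\mathbf r)\big)+2a_\ell h_\ell(y_\ell).
$$

By (2), (4), (A1) and (A2), the maps $x$, $y_\ell$, $r_0$ and $\Gamma$ are locally Lipschitz in $\mathbf r$. With this $r_0$, the parameter in (6) is $1/(1+\alpha(x))$, as in Lemma 2(a).

*Step 2: A fixed point.* For large $\lambda$, consider the box $\mathcal B=\prod_\ell[2a_\ell,\lambda\hat r_\ell]$. Clearly $\Gamma_\ell\ge2a_\ell$. On $\mathcal B$, the resistance $R$ has a positive lower bound that is independent of $\lambda$. Hence there are constants $\bar x$ and $b$, independent of $\lambda$, with $y_\ell\le x\le\bar x$ and $2a_\ell h_\ell(y_\ell)\le b$.

Choose $x_1\in(0,\bar x)$ with $\alpha(x_1)\le\bar\alpha$. If $x\le x_1$, then $r_0\le\bar\alpha R\le\lambda\bar\alpha\hat R$. If $x>x_1$, then $r_0\le\max_{[x_1,\bar x]}(-U''/2)$, which is also at most $\lambda\bar\alpha\hat R$ for large $\lambda$. Therefore

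$$
\Gamma_\ell(\mathbf r)\le\lambda\,\rho_\ell(\hat{\mathbf r},\bar\alpha\hat R)+b\quad\text{on }\mathcal B.
$$

By Lemma 4(ii) and (6), $\rho_\ell(\hat{\mathbf r},\bar\alpha\hat R)<\hat r_\ell$. So $\Gamma$ maps $\mathcal B$ into itself for large $\lambda$. Brouwer's theorem gives $\mathbf r$ with

$$
r_\ell=\rho_\ell+2a_\ell h_\ell(y_\ell)\quad\text{for every link }\ell\text{ of }H. \tag{11}
$$

The rate at these bids is positive by Lemma 1.

*Step 3: Each bid is globally optimal.* Fix a link $\ell$ of $H$ and the other bids. If $N_\ell=0$, every bid earns zero. Otherwise $y_\ell>0$ for all $\beta_\ell>0$. Since $\tau<1$ by (6), the derivative (7) has the sign of

$$
\mu_\ell\,g(\tau)-v_\ell(y_\ell),\qquad\text{where } g(\tau)=\frac{1-2\tau}{1-\tau}. \tag{12}
$$

By (6), $\mu_\ell g(\tau)=y_\ell(r_\ell-\rho_\ell)$. At the fixed point, (11) thus shows that (12) vanishes and that $g(\tau)>0$.

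As $\beta_\ell$ increases, $y_\ell$ increases and $\mu_\ell$ does not, by Lemma 2(a). The rate $x$ increases, so $1/(1+\alpha(x))$ does not, by (A1). Also, $\tau_\ell^0$ and $\tau_\ell^1$ are non-decreasing. Together with (5), this makes $\tau$ non-decreasing and $g(\tau)$ non-increasing.

It follows that (12) is non-negative at all smaller bids. At larger bids it is non-positive: by the same comparison where $g(\tau)\ge0$, and trivially where $g(\tau)<0$. The fixed-point bid is therefore optimal among positive bids.

Finally, $g\le1$ gives $\mu_\ell\ge v_\ell(y_\ell)$ at the fixed point. Hence $S_\ell\ge y_\ell v_\ell(y_\ell)-V_\ell(y_\ell)\ge0$, and a zero bid is no better. We have a Stackelberg equilibrium.

*Step 4: Leanness.* By Lemma 4(i), each $N_\ell$ is a non-empty signed sum of distinct monomials, so it is a non-zero polynomial. The set $\mathcal Z$ of vectors $\mathbf r$ at which some link of $H$ is idle thus has measure zero.

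By (11), the scale parameters on $H$ are recovered from the fixed point by the map

$$
\mathbf r\mapsto\left(\frac{r_\ell-\rho_\ell(\mathbf r,r_0(\mathbf r))}{2h_\ell(y_\ell(\mathbf r))}\right)_{\ell\in H}.
$$

This map does not involve $\mathbf a$, and it is locally Lipschitz between spaces of equal dimension. The image of $\mathcal Z$ therefore has measure zero. Whenever $(a_\ell)_{\ell\in H}$ lies outside this image, the equilibrium is lean. ∎

## Appendix E: Proof of Theorem 3

(a) Fix the other bids. By (4), either no positive bid by $\ell$ attracts traffic, or all of them do. In the first case every bid earns zero. In the second, $\ell$ lies on an $s$–$t$ path of positive bids, so $\rho_\ell<\infty$. By (6) with $r_0=0$, the derivative (7) then has the sign of $r_\ell-\rho_\ell-2a_\ell$. The pay-off is uniquely maximized at (8), where it equals $(\rho_\ell+a_\ell)y_\ell^2>0$.

(b) Effective conductance is continuous, non-decreasing and homogeneous of degree one in the conductances. Hence $\Psi$ is continuous and monotone. (For a link joining $s$ and $t$, $\Psi_\ell$ is constant.) It is bounded above by $\bar{\boldsymbol\beta}=(1/(2a_\ell))_\ell$. The iterates from $\bar{\boldsymbol\beta}$ thus decrease to a fixed point $\boldsymbol\beta^*$, which is an equilibrium by (a). Moreover,

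$$
\boldsymbol\beta\le\Psi(\boldsymbol\beta)\ \Longrightarrow\ \boldsymbol\beta\le\boldsymbol\beta^*, \tag{13}
$$

because then $\boldsymbol\beta\le\Psi^{n+1}(\boldsymbol\beta)\le\Psi^n(\bar{\boldsymbol\beta})$ for all $n$. In a lean equilibrium, each $\beta_\ell$ is either 0 or $\Psi_\ell(\boldsymbol\beta)$, so (13) applies.

For $0<\eta<1$, we have $\Psi_\ell(\eta\boldsymbol\beta^*)=\eta/(\rho_\ell(\boldsymbol\beta^*)+2\eta a_\ell)$. This is at least $\eta\beta_\ell^*$, and strictly larger when $\beta_\ell^*>0$. So the iterates from $\eta\boldsymbol\beta^*$ increase to a fixed point $\tilde{\boldsymbol\beta}\le\boldsymbol\beta^*$.

Let $\eta'\le1$ be maximal with $\tilde{\boldsymbol\beta}\ge\eta'\boldsymbol\beta^*$. If $\eta'<1$, then $\tilde\beta_\ell\ge\Psi_\ell(\eta'\boldsymbol\beta^*)>\eta'\beta_\ell^*$ whenever $\beta_\ell^*>0$, contradicting maximality. Thus $\tilde{\boldsymbol\beta}=\boldsymbol\beta^*$.

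Any strictly positive $\boldsymbol\beta$ dominates $\eta\boldsymbol\beta^*$ for some $\eta\in(0,1)$. Then $\Psi^n(\eta\boldsymbol\beta^*)\le\Psi^n(\boldsymbol\beta)\le\Psi^{n-1}(\bar{\boldsymbol\beta})$, which proves convergence.

(c) Suppose that the rate at $\boldsymbol\beta^*$ is positive. Every link with a positive bid, idle or not, has $r_\ell>\rho_\ell$. By (6), $\tau_\ell^1<1/2$ throughout the component that contains the terminals. Lemma 3 with $Z=\emptyset$ shows that Short wins moving first.

Conversely, suppose that she does. Lemma 4 with $\gamma=1$ gives conductances $\hat{\boldsymbol\beta}$ on $H$, which we extend by zero. They satisfy $\rho_\ell(\hat{\boldsymbol\beta})<1/\hat\beta_\ell$ on $H$. Hence $\varepsilon\hat{\boldsymbol\beta}\le\Psi(\varepsilon\hat{\boldsymbol\beta})$ for small $\varepsilon>0$. By (13), $\boldsymbol\beta^*$ is positive on $H$, so the rate is positive. ∎

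## Appendix F: Proof of Theorem 4

Let $R_a$ be the effective resistance between $s$ and $t$ when link $\ell$ has resistance $a_\ell$. The least cost of carrying a rate $x$ is $R_ax^2$, so the maximum sum-utility is $c^2/(4R_a)$.

At $\boldsymbol\beta^*$, every $r_\ell$ is at least $2a_\ell$, so $x\le c/(4R_a)$ by (2). The sum-utility is thus at most $cx-R_ax^2\le3c^2/(16R_a)$. This gives $\mathcal E\le3/4$.

Now let $\bar\tau<1/2$. Put $\lambda=2(1-\bar\tau)/(1-2\bar\tau)$ and $\beta_\ell=1/(\lambda a_\ell)$. By (6) and homogeneity,

$$
\rho_\ell(\boldsymbol\beta)+2a_\ell\le\lambda a_\ell\frac{\bar\tau}{1-\bar\tau}+2a_\ell=\lambda a_\ell .
$$

By (13), the equilibrium resistances are therefore $r_\ell=\lambda_\ell a_\ell$ with $2\le\lambda_\ell\le\lambda$. Since $cx=2Rx^2=2\sum_\ell r_\ell y_\ell^2$, the equilibrium sum-utility is

$$
\sum_\ell(2r_\ell-a_\ell)y_\ell^2
=\sum_\ell\frac{2\lambda_\ell-1}{\lambda_\ell^2}\,\frac{\mu_\ell^2}{a_\ell}
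\ \ge\ \frac{2\lambda-1}{\lambda^2}\sum_\ell\frac{\mu_\ell^2}{a_\ell}.
$$

The $\mu_\ell$ are the absolute differences across links of a node potential that drops by $Rx=c/2$ from $s$ to $t$. By Dirichlet's principle, the last sum is at least $c^2/(4R_a)$. Hence

$$
\mathcal E\ge\frac{2\lambda-1}{\lambda^2}=1-\frac1{4(1-\bar\tau)^2}.
$$

If all the $\tau_\ell^1$ equal $\bar\tau$, then $\boldsymbol\beta$ is a strictly positive fixed point of $\Psi$, so it equals $\boldsymbol\beta^*$ by Theorem 3(b). Every $\lambda_\ell$ then equals $\lambda$, and the potential is the Dirichlet minimizer. Both inequalities become equalities. ∎
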